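# ON THE LARGEST HALF-SPACE MISSED BY A RANDOM CONVEX HULL: A UNIVERSAL GUMBEL LAW FOR LOG-CONCAVE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ be the convex hull of $n$ independent points with a log-concave density in $\mathbb R^d$, $d\ge2$, for instance the uniform density on a convex body $K$. Let $V_n$ be the largest probability of a half-space that misses $K_n$. We give explicit constants $b_n$ such that

$$nV_n-b_n\to\Lambda\qquad(n\to\infty)$$

in distribution, where $\Lambda$ is the Gumbel law. For fixed $d$ the convergence is uniform over all log-concave densities. Thus smooth bodies, polytopes and the irregular bodies between them obey one law. For uniform samples, $b_n$ can be estimated from $K_n$ alone. This gives confidence sets for $K$ whose level is asymptotically exact, uniformly over all convex bodies. We also find the asymptotic probability that $K_n$ contains a given compact convex set of half-space depth much larger than $1/n$. For uniform samples from any convex body, we obtain the asymptotic distribution of the Hausdorff distance between $K$ and $K_n$ whenever that distance obeys a weak law of large numbers.

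*Keywords:* Convex hull; log-concave distribution; Gumbel distribution; empty cap; half-space depth; moving boundary; Hausdorff metric; confidence set

2020 Mathematics Subject Classification: Primary 60D05; Secondary 52A22, 60G70, 62G15

## 1. Introduction

The probability lying beyond the maximum of a sample from a continuous univariate distribution has a law that does not depend on the distribution. This fact underlies distribution-free tolerance limits. In several dimensions it applies to each linear combination of the coordinates separately, and one would like a statement that covers all of them at once.

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$, and let $K_n$ be their convex hull. Call a set *empty* if it contains no sample point. We study

$$V_n:=\sup\{\mu(H):H\text{ is an empty open half-space}\}.\tag{1}$$

When $\mu$ is uniform on an unknown convex body $K$, the hull is the usual estimate of $K$, and $V_n$ is the relative volume of the largest cap of $K$ that it misses. The largest *width* of such a cap is the Hausdorff distance $\Delta_n$ between $K$ and $K_n$.

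Bräker, Hsing and Bingham (1998) found the limit law of $\Delta_n$ in the plane in two cases. For a smooth boundary of positive curvature, under a further regularity condition, it is Gumbel. For a polygon it is a product with one factor for each vertex. In the smooth case they also allowed the permitted width to vary with the direction, as a 'moving boundary'. Two difficulties arise when such results are used for inference. The type of the limit and the norming constants depend on fine properties of the unknown set. Moreover, most convex bodies are of neither kind, and their random hulls oscillate between the two kinds of behaviour (Gruber 1983; Bárány and Larman 1988). We show that both difficulties disappear when a missed cap is measured by its probability.

Calka and Yukich (2023) have announced Gumbel limits for $\Delta_n$ for smooth bodies in higher dimensions, and Sonnleitner (2025) proved one for points sampled from a smooth boundary. Dümbgen and Walther (1996) and Brunel (2019) gave rates and deviation bounds for $\Delta_n$. The $\epsilon$-net theorem of Haussler and Welzl (1987) gives $V_n=O_P(n^{-1}\log n)$ for every distribution. For general log-concave laws, Fresen (2013) proved a law of large numbers for $K_n$, and Pafis (2026) found the orders of the expected missed probability and face numbers. The idea of a limit theorem that is uniform over all convex sets appears in Pardon's (2011) central limit theorem for random polygons. We know of no earlier extreme-value limit of that generality.

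Our method is to compute the Laplace transform of the size of the set of directions in which a prescribed half-space is empty. The use of such sojourn measures is due to Berman (1992), and the counting of clumps by their harmonic mean size is described by Aldous (1989). The determinant integral that results has the same form as the constant in Janson's (1986, 1987) theorems on random coverings and maximal spacings. The new ingredient is an affine-invariant measure on directions which, together with a normal form for each half-space, takes the place of stationarity and curvature.

Section 2 contains the main result, Theorem 1, followed by examples and by two results on moving boundaries. Section 3 gives the confidence sets. Theorems 1–3 are proved in Section 4, and Theorem 4 in Section 5.

## 2. Asymptotic distribution of $V_n$ – the log-concave case

Fix $d\ge2$ and put $m=d-1$. Let $\mathcal L_d$ be the class of probability measures on $\mathbb R^d$ with a log-concave density $f$, taken to be upper semicontinuous. Write $|A|$ for the volume of a set, $\mathbb S$ for the unit sphere, $du$ for its surface measure, and

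$$H(u,t)=\{x:\langle x,u\rangle>t\}.$$

All half-spaces are open.

Let $\gamma\ge0$ be a function on $\mathbb R^m$ with $0<\int(1+|y|)\gamma(y)\,dy<\infty$ and centroid $\bar y$. Define

$$Z(\gamma)=\frac1{m!}\int|\det(y_1,\dots,y_m)|\,1\{e\in\operatorname{pos}(y_1,\dots,y_m)\}\prod_{i=1}^m\gamma(\bar y+y_i)\,dy_i.\tag{2}$$

Here pos denotes the convex cone generated and $e$ is any non-zero vector; by Lemma 1 below, its choice is immaterial. If $\gamma$ is symmetric about $\bar y$, the indicator may be replaced by $2^{-m}$.

For a half-space $H$, let $Z(H)$ be the value of $Z$ at the restriction of $f$ to $\partial H$, or 0 if this restriction vanishes almost everywhere. For the uniform law on a planar convex set of unit area, $Z(H)$ is one eighth of the squared length of the chord.

Define $q_v(u)$ by $\mu(H(u,q_v(u)))=v$, and put

$$W(v)=\int_{\mathbb S}Z(H(u,q_v(u)))\,du,\qquad \ell_n=\log\{n^mW(1/n)\},\qquad b_n(\mu)=\log\{n^mW(\ell_n/n)\}.\tag{3}$$

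These quantities are affine invariants of $\mu$. We shall see that $1\le\ell_n\le n/2$ once $n$ exceeds a constant depending only on $d$. Let $F_n$ be the number of facets of $K_n$.

**Theorem 1.** *For each $d\ge2$,*

$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal L_d}\ \sup_{x\in\mathbb R}\ \big|P\{nV_n-b_n(\mu)\le x\}-\exp(-e^{-x})\big|=0.\tag{4}$$

*Moreover, uniformly in $\mu\in\mathcal L_d$, we have $EF_n\to\infty$ and*

$$b_n(\mu)=\log EF_n+O(\log\log EF_n).\tag{5}$$

**Remark.** In particular $nV_n/\log EF_n\to1$ in probability. The theorem is false for $d=1$, where $nV_n$ converges to the maximum of two independent exponential variables. No rate of convergence is claimed in (4).

In the examples, $\omega_j$ is the volume of the unit ball of $\mathbb R^j$.

**Example 1.** Let $\mu$ be uniform on a body of unit volume with $C^2$ boundary and positive Gauss curvature $\kappa$. The base of a cap of small volume $v$ is asymptotically an ellipsoid of volume $\{\omega_m^2((d+1)v)^m/\kappa\}^{1/(d+1)}$. For the indicator of an ellipsoid of volume $a$ one has $Z=(\omega_{m-1}/(2d\omega_m))^ma^d$. Hence

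$$b_n=\frac m{d+1}\log n+\frac{md}{d+1}\log\Big(\frac{m\log n}{d+1}\Big)+\log\Big(A_d\int_{\partial K}\kappa^{1/(d+1)}\Big)+o(1),$$

where

$$A_d=\Big(\frac{\omega_{m-1}}{2d\omega_m}\Big)^m\{\omega_m^2(d+1)^m\}^{d/(d+1)}.$$

The shape enters only through the affine surface area. For a disc, $e^{b_n}\sim(\pi/2)^{2/3}n^{1/3}(\log n)^{2/3}$. Here $V_n$ is a function of $\Delta_n$, and the constant agrees with Example 1 of Bräker *et al.* (1998).

**Example 2.** Let $\mu$ be uniform on a convex polygon with $r$ vertices. By affine invariance we may take the area to be 1 and a given corner to be a right angle. A chord with intercepts $a$ and $2v/a$ at this corner has $Z\,du=\frac12v\,da/a$. Thus $W(v)\sim\frac12rv\log(1/v)$, and

$$b_n=\log\log n+\log\log\log n+\log(r/2)+o(1).$$

So $V_n$ has a Gumbel limit, although $\Delta_n$ does not.

**Example 3.** For a non-degenerate normal law, the sections are multiples of normal densities, and

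$$e^{b_n}\sim d\,\omega_d\,\omega_m\Big(\frac{\log n}{4\pi}\Big)^{m/2}\Big(\frac m2\log\log n\Big)^m.$$

For most convex bodies in the sense of Baire category, $\log EF_n$ has order $\log n$ along one subsequence and order $\log\log n$ along another (Bárány and Larman 1988; Bárány 1989). Theorem 1 shows that this irregularity affects only the centring of $V_n$.

**Moving boundaries.** For a continuous function $h$ on $\mathbb S$, put

$$\lambda_n(h)=n^m\int_{\mathbb S}Z(H(u,h(u)))\exp\{-n\mu(H(u,h(u)))\}\,du.\tag{6}$$

Theorem 1 comes from the choice $h=q_v$. Two other choices are of interest. Let $h_M$ be the support function of a non-empty compact convex set $M$. Its *depth* is $\min_u\mu(H(u,h_M(u)))$, the least half-space depth of a point of $M$.

**Theorem 2.** *Given $d\ge2$ and $\epsilon>0$, there is $L_0$ such that*

$$\big|P\{M\subset K_n\}-\exp\{-\lambda_n(h_M)\}\big|\le\epsilon$$

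*for all $n$, all $\mu\in\mathcal L_d$ and all non-empty compact convex sets $M$ of depth at least $L_0/n$.*

Next, let $f$ be a fixed log-concave density whose support is a convex body $K$. Suppose that, for some $\alpha\ge0$ and $c_0,C_0>0$,

$$c_0\operatorname{dist}(x,\partial K)^\alpha\le f(x)\le C_0\operatorname{dist}(x,\partial K)^\alpha,\qquad x\in\operatorname{int}K.\tag{7}$$

The uniform density on any convex body qualifies.

**Theorem 3.** *Suppose that $f$ is log-concave and (7) holds. If $n\min_u\mu(H(u,h_K(u)-r_n))\to\infty$, then*

$$P\{\Delta_n<r_n\}-\exp\{-\lambda_n(h_K-r_n)\}\to0.$$

*If $\Delta_n/a_n\to1$ in probability for some constants $a_n>0$, then every sequence $r_n\ge a_n/2$ satisfies this condition.*

Nothing is assumed about $\partial K$. The condition on $r_n$ excludes the polygonal regime, in which the decisive caps have bounded expected counts. In another respect the smooth planar theorem of Bräker *et al.* is more general, since it admits densities that are not log-concave.

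## 3. Confidence sets – the uniform case

Let $\mu$ be uniform on an unknown convex body $K$. Let $\hat\mu$ be uniform on $K_n$, and put $\hat b_n=b_n(\hat\mu)$. Given $p\in(0,1)$, set

$$\hat a_n=\frac{|K_n|}n\big(\hat b_n-\log\log(1/p)\big).$$

Let $\mathcal C_n$ be the family of convex bodies $K'\supset K_n$ such that $|K'\cap H|\le\hat a_n$ for every empty half-space $H$. It is determined by the data, with no tuning parameter. Write $r_K(u,v)=h_K(u)-q_v(u)$ for the width of the cap of $K$ with direction $u$ and relative volume $v$.

**Theorem 4.** *Fix $d\ge2$ and $p\in(0,1)$. The following hold as $n\to\infty$, uniformly over all convex bodies $K\subset\mathbb R^d$.*

(a) *$\hat b_n-b_n(\mu)\to0$ in probability, so that $nV_n-\hat b_n$ has a Gumbel limit.*

(b) *$P\{K\in\mathcal C_n\}\to p$.*

(c) *With probability tending to 1,*
$$|h_{K'}(u)-h_K(u)|\le C\,r_K(u,b_n(\mu)/n)\quad\text{for all }K'\in\mathcal C_n\text{ and }u\in\mathbb S,$$
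*where $C$ depends only on $d$.*

An exact confidence set can always be formed by testing each candidate body against its own null distribution. The content of (b) is that one explicit threshold serves for all candidates. By (c), the resulting set adapts to the local shape of $K$. Its Hausdorff diameter is $O_P((n^{-1}\log n)^{2/(d+1)})$ in Example 1 and $O_P((n^{-1}\log\log n)^{1/2})$ in Example 2.

## 4. Proof of Theorem 1

Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $z_-=\max(-z,0)$.

The plan is as follows. The directions of empty half-spaces occur in small clumps. Lemma 1 describes the limiting clump, and Lemmas 2–5 supply the uniform geometry. Proposition 1, based on Lemmas 6 and 7, shows that the probability of no clump is close to $\exp\{-\lambda_n(h)\}$. Proposition 2 verifies its hypotheses for our three choices of $h$.

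Let $\gamma$ be as in (2), with centroid 0. Let $\Pi$ be a Poisson process on $\mathbb R^m\times(0,\infty)$ with intensity $\gamma(y)\,dy\,ds$, and put

$$\Xi=\{w\in\mathbb R^m:\langle w,y\rangle\le s\text{ for all }(y,s)\in\Pi\}.$$

**Lemma 1.** *Write $Q=\{w:\langle w,y_i\rangle\le0,\ 1\le i\le m\}$. For $t\ge0$,*

$$E\frac{e^{-t|\Xi|}}{|\Xi|}=\frac1{m!}\int|\det(y_1,\dots,y_m)|\,1\{e\in\operatorname{pos}(y_1,\dots,y_m)\}\,Ee^{-t|\Xi\cap Q|}\prod_{i=1}^m\gamma(y_i)\,dy_i.\tag{8}$$

*In particular $Z(\gamma)=E|\Xi|^{-1}$.*

*Proof.* Since $\gamma$ is centred, it charges $\{y:\langle w,y\rangle>0\}$ for every $w\ne0$. Hence $\Xi$ is almost surely bounded. Since $\gamma$ has a finite first moment, $\Xi$ is a polytope with 0 in its interior.

For $a\in\mathbb R^m$ and measurable $\Phi\ge0$,

$$E[\Phi(\Xi-a);\,a\in\Xi]=E[\Phi(\Xi);\,-a\in\Xi].$$

Indeed, the two events have equal probability, because $\int\langle a,y\rangle_+\gamma=\int\langle-a,y\rangle_+\gamma$. Given $a\in\Xi$, the process is Poisson on $\{s>\langle a,y\rangle_+\}$. The shear $s\mapsto s-\langle a,y\rangle$ preserves the intensity and maps this region onto $\{s>\langle-a,y\rangle_+\}$.

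Almost surely $\langle e,\cdot\rangle$ has a unique maximizer $a$ on $\Xi$, and exactly $m$ constraints $(y_i,s_i)$ are active there. It is the only vertex whose active normals satisfy $e\in\operatorname{pos}(y_1,\dots,y_m)$. Apply Mecke's formula to these $m$ points and substitute $s_i=\langle a,y_i\rangle$. The Jacobian is $|\det(y_1,\dots,y_m)|$, and $a$ ranges over $-Q$. For $\phi\ge0$, this expresses $E\phi(|\Xi|)$ as the right side of (8) with the expectation replaced by

$$\int_{-Q}E\big[\phi(|(\Xi-a)\cap Q|);\,a\in\Xi\big]\,da=E\big[|\Xi\cap Q|\,\phi(|\Xi\cap Q|)\big].$$

Take $\phi(r)=e^{-tr}/r$. ∎

If the measure $\gamma(y)\,dy$ is multiplied by $a$ and transported by an affine map with linear part $B$, then $Z$ is multiplied by $a^m|\det B|$. A map $x\mapsto Ax+b$ of $\mathbb R^d$ divides $f$ by $|\det A|$ and multiplies areas in $\partial H(u,t)$ by $|\det A||A^{-T}u|$. It therefore multiplies $Z(H(u,t))$ by $|\det A||A^{-T}u|^d$. This is the reciprocal of the Jacobian of $u\mapsto A^{-T}u/|A^{-T}u|$. Thus, *for any family of half-spaces $H_u$ indexed by their normals, the measure $Z(H_u)\,du$ is affine invariant.*

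We use the following standard bounds (Lovász and Vempala 2007, Theorem 5.14; Fresen 2013, Lemma 13). A log-concave probability density $\psi$ in dimension at most $d$, with mean $x_0$ and identity covariance, satisfies

$$c\,1\{|x-x_0|\le c\}\le\psi(x)\le Ce^{-c|x-x_0|}.\tag{9}$$

Clearly $Z(H)\le(2\int_{\partial H}|x|f)^m$. Taking $\mu$ to have mean 0 and identity covariance, we obtain, for any family,

$$\int_{\mathbb S}Z(H_u)\,du\le C.\tag{10}$$

Now let $0<\mu(H)\le\frac12$. Choose affine coordinates $x=(y,z)\in\mathbb R^m\times\mathbb R$ in which $H=\{z>0\}$, the law $\mu(\cdot\mid H)$ has identity covariance, and the restriction of $f$ to $\partial H$ has centroid 0. We call these the *normal coordinates* of $H$. They are unique up to an orthogonal transformation of $y$. Let $g$ be the density of $\mu/\mu(H)$ in these coordinates, and from now on write

$$\gamma(y)=g(y,0),\qquad\sigma=\int\gamma(y)\,dy.$$

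**Lemma 2.** *In normal coordinates,*

$$c\,1\{|x|\le c\}\le g(x)\le C\exp(-c|x|+Cz_-).\tag{11}$$

*Moreover, for $0<\delta\le c$,*

$$\int(1+|y|)\sup_{|\xi|\le\delta(1+|y|)}|g((y,0)+\xi)-\gamma(y)|\,dy\le C\sqrt\delta.\tag{12}$$

*Proof.* Let $x_0=(y_0,z_0)$ be the mean of $\mu(\cdot\mid H)$. The bounds (9) apply to $g1\{z\ge0\}$, so $z_0\ge c$ and $g(x_0)\ge c$.

Let $I(a)$ be the value of the $z$-marginal of $g$ at the level above which $g$ has mass $a$. The marginal is log-concave, so $I$ is positive and concave on $(0,2)$. By (9), $I(1)\le C$ and $I(a_0)\ge c$ for some $a_0<1$. Concavity gives $I\asymp1$ on $[1,\frac32]$. Hence $\sigma\asymp1$, and the section of $g$ at some level $-z_1$, with $z_1\asymp1$, also has mass $\asymp1$.

Since $\gamma(y)\le Ce^{-c|(y,0)-x_0|}$ and $\gamma$ has centroid 0, it follows that $|x_0|\le C$. This gives the upper bound in (11) for $z\ge0$. For $z<0$ put $\theta=z_0/(z_0+|z|)$. The point $\theta x+(1-\theta)x_0$ lies on $\partial H$, so

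$$g(x)^\theta g(x_0)^{1-\theta}\le Ce^{-c\theta|y|}.$$

Thus $g(x)\le C^{1/\theta}e^{-c|y|}$, which completes the upper bound.

The density $\gamma/\sigma$ is at most $Ce^{-c|y|}$, so its covariance has eigenvalues $\asymp1$. By (9), $\gamma\ge c$ on a disc $\{|y|\le c\}$. By the upper bound, the section at level $-z_1$ contains a point $x_1$ with $|x_1|\le C$ and $g(x_1)\ge c$. The convex hull of the disc, $x_0$ and $x_1$ contains a ball $\{|x|\le c\}$. This gives the lower bound.

For $|\xi|\le c\epsilon$ and $\epsilon\le\frac12$, log-concavity and (11) give

$$e^{-C\epsilon}\gamma((1+\epsilon)y)\le g((y,0)+\xi)\le e^{C\epsilon}\gamma((1-\epsilon)y).$$

For the first inequality, write $(y,0)+\xi$ as a convex combination of $((1+\epsilon)y,0)$ and $(1+\epsilon)\xi/\epsilon$. For the second, write $((1-\epsilon)y,0)$ as a convex combination of $(y,0)+\xi$ and $-(1-\epsilon)\xi/\epsilon$. The two bounds also enclose $\gamma(y)$, and their difference has integral at most $C\epsilon$. Taking $\epsilon=C\delta^{3/4}$ bounds the part of (12) where $1+|y|\le\delta^{-1/4}$. Elsewhere the integrand is at most $Ce^{-c|y|}$, by (11). ∎

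By (11), $\sigma\asymp Z(\gamma)\asymp1$, and $\gamma$ lies between two fixed functions. The cell $\Xi$ can be coupled to lie between the cells generated by those two functions. Dominated convergence in (8) then gives a function $\rho$, depending only on $d$ and tending to 0 at infinity, such that

$$P\{\Xi\not\subset\{|w|\le R\}\}\le\rho(R),\qquad1-\rho(t)\le\int_0^tEe^{-rZ(\gamma)|\Xi|}\,dr\le1.\tag{13}$$

Put $\|\phi\|=\int(1+|y|)|\phi(y)|\,dy$. Then $Z(\gamma')-Z(\gamma)\to0$ uniformly as $\|\gamma'-\gamma\|\to0$, where $\gamma'$ is any non-negative function. Indeed, the centroid of $\gamma'$ tends to 0, so by (12) the recentred $\gamma'$ is still close to $\gamma$. The integral (2) is multilinear in the recentred function, with kernel at most $\prod|y_i|$.

**Lemma 3.** *In the normal coordinates of $H$, let $H'=\{z+\langle\theta,y\rangle>\tau\}$, where $\delta:=|\theta|+|\tau|\le c$. The following hold, with uniform error terms as $\delta\to0$.*

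(a) *$\mu(H')/\mu(H)=1-\sigma\tau+O(\delta^{3/2})$.*

(b) *$\mu(H\triangle H')/\mu(H)\asymp\delta$. Every half-space for which this ratio is below a small constant has the stated form.*

(c) *In these coordinates, $Z(H')=\mu(H)^m(Z(\gamma)+o(1))$.*

(d) *If $\mu(H')\le\frac12$, its normal coordinates can be chosen as $x'=Ax+b$, with $A$ within $o(1)$ of the identity and $b=o(1)$.*

*Proof.* By (12),

$$\frac{\mu(H')}{\mu(H)}-1=\int\!\!\int_{\tau-\langle\theta,y\rangle}^0g(y,z)\,dz\,dy=\int(\langle\theta,y\rangle-\tau)\gamma(y)\,dy+O(\delta^{3/2}).$$

This gives (a), since $\gamma$ is centred. The same calculation gives the upper bound in (b). For any half-space $H(u,t)$, the part of $H\triangle H(u,t)$ in the ball of (11) has volume at least $c\min(1,|u-(0,1)|+|t|)$. This gives the rest of (b).

The section of $g$ by $\partial H'$, parametrized by $y$, is within $C\sqrt\delta$ of $\gamma$ in the norm $\|\cdot\|$. This proves (c), and shows that the centroid of the section is $o(1)$. By (11) and (b), the covariance of $\mu(\cdot\mid H')$ is within $o(1)$ of the identity. This proves (d). ∎

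Let $\Sigma$ be the covariance of $\mu(\cdot\mid H)$ and $u$ the unit normal of $H$, in arbitrary coordinates. The transformation rule for $Z$ gives

$$Z(H)\asymp\mu(H)^m(\det\Sigma)^{1/2}\langle\Sigma u,u\rangle^{-d/2},\qquad0<\mu(H)\le\tfrac12.\tag{14}$$

**Lemma 4.** *Suppose that $\mu(H\cap H')\ge\eta\max(\mu(H),\mu(H'))>0$. Let a non-zero linear function have means $a,a'$ and standard deviations $s,s'$ under $\mu(\cdot\mid H)$ and $\mu(\cdot\mid H')$. Then $s'+|a-a'|\le C\eta^{-2}s$.*

*Proof.* Let $a'',s''$ refer to $\mu(\cdot\mid H\cap H')$. This law is at most $\eta^{-1}$ times each of the other two. Hence

$$s''^2+(a''-a)^2\le s^2/\eta,\qquad(a''-a')^2\le s'^2/\eta.$$

By (9), the linear function has density at most $C/(\eta s')$ under this law. Thus $s''\ge c\eta s'$, and the result follows. ∎

**Lemma 5.** *The following hold uniformly in $\mu\in\mathcal L_d$.*

(a) *For $v\le v'\le\frac12$, we have $c\le W(v')/W(v)\le C(v'/v)^C$. The ratio tends to 1 uniformly as $v'/v\to1$.*

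(b) *$W(v)\ge c\,v^m\log\log(1/v)$ for $v\le c$.*

(c) *$EF_n\asymp n^mW(1/n)$ for $n\ge C$.*

*Proof.* (a) The ratio of the values of $Z$ at parallel half-spaces is affine invariant. Lemma 3(a) and (c), with $\theta=0$, give the last assertion, and iteration gives the upper bound. For the lower bound, use the normal coordinates of the larger half-space. There all sections at levels $z>0$ are at most $Ce^{-c|y|}$.

(b) Put $H_u=H(u,q_v(u))$. The measure $v^{-m}Z(H_u)\,du$ has total mass $J=v^{-m}W(v)$. By Lemma 3(a), a half-space of probability $v$ with small $\theta$ has $|\tau|\le|\theta|$. By Lemma 3(b) and (c), each set $\{u':\mu(H_u\triangle H_{u'})<v/4\}$ therefore has measure at least $c$.

A maximal family of these half-spaces with mutual symmetric differences of probability at least $v/2$ thus has at most $CJ$ members. Since $\mathbb S$ is connected, $H_u$ and $H_{-u}$ are joined by a chain of at most $CJ$ half-spaces of probability $v$, in which consecutive members overlap in probability at least $v/2$. By Lemma 4, the conditional means of $\langle X_1,u\rangle$ given $H_u$ and given $H_{-u}$ differ by at most $e^{CJ}s$. Here $s$ is the conditional standard deviation given $H_u$.

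The hazard rate of the log-concave variable $\langle X_1,u\rangle$ is non-decreasing, and at $q_v(u)$ it equals $\sigma/s\le C/s$. Hence its upper and lower $v$-quantiles are at least $cs\log((1-v)/v)$ apart. The two conditional means are further apart still, and (b) follows.

(c) Define

$$Z^*(H)=\Big(\int_{\partial H}f\Big)^{-1}\int_{(\partial H)^d}\operatorname{vol}_m(\operatorname{conv}(x_1,\dots,x_d))\prod_{i=1}^df(x_i)\,dx_i.$$

By the affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.7), the expected number of facets whose outer half-space has probability at most $\frac12$ is

$$m!\binom nd\int_0^{1/2}(1-v)^{n-d}\int_{\mathbb S}Z^*(H(u,q_v(u)))\,du\,dv.$$

The other facets contribute $O(n^d2^{-n})$. Now $Z^*$ transforms in the same way as $Z$, so (11) gives $Z^*\asymp Z$. The result follows from (a) and (b). ∎

We turn to the probabilistic part. Both $\mu\in\mathcal L_d$ and the continuous function $h$ may now depend on $n$, and $n$ may run through any subsequence. Write

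$$H_u=H(u,h(u)),\qquad L(u)=n\mu(H_u),\qquad L_*=\min_uL(u),$$

$$\nu(du)=n^mZ(H_u)\,du,\qquad\pi(du)=e^{-L(u)}\nu(du),\qquad\lambda=\pi(\mathbb S)=\lambda_n(h).$$

Suppose that $0<\mu(H_u)\le\frac12$. Use the normal coordinates of $H_u$, and abbreviate $L(u)$ to $L$. The member $H_{u'}$ of the family whose normal is proportional to $(w/L,1)$ has the form

$$H_{u'}=\{Lz+\langle w,y\rangle>k_u(w)\},\qquad k_u(0)=0.\tag{15}$$

Let $N_R(u)$ be the set of directions $u'$ with $|w|\le R$.

Call the sequence *admissible* if $L_*\to\infty$ and, for every fixed $R$, the following hold on $\{|w|\le R\}$, uniformly over all $u$ with $\mu(H_u)\le\frac12$:

(i) $k_u=o(L(u))$;

(ii) $k_u$ differs by $o(1)$ from a convex function.

We assume admissibility until the end of Proposition 1. By (i), Lemma 3 and the affine invariance of $\nu$, we have, uniformly on $N_R(u)$,

$$L(u')=L-\sigma k_u(w)+o(1+|k_u(w)|),\qquad\nu(du')=(Z(\gamma)+o(1))\,dw.\tag{16}$$

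Let $\Omega=\{u:L(u)\le\log^2n\}$. By (10), $\nu(\mathbb S)\le Cn^m$. Hence directions outside $\Omega$ contribute $O(n^{2m}e^{-\log^2n})=o(1)$ to the single and double integrals below.

**Lemma 6.** *Suppose that $\lambda=O(1)$. For fixed $R,\epsilon>0$, the set of $u\in\Omega$ with $\sup_{|w|\le R}|k_u(w)|>\epsilon$ has $\pi$-measure $o(1)$.*

*Proof.* Fix $T>1$ and put $R'=TR+1$. For such a $u$, let $\tilde k$ be a convex approximation to $k_u$ on $\{|w|\le R'\}$, with $\tilde k(0)=0$. Since $\tilde k(w)+\tilde k(-w)\ge0$, some $w_0$ with $|w_0|\le R$ has $\tilde k(w_0)\ge\epsilon/2$. By convexity, $\tilde k\ge T\epsilon/2$ at $Tw_0$, and hence on half of the unit ball about $Tw_0$. On this half-ball (16) gives $L(u')\le L(u)-cT\epsilon$ for large $n$. Therefore

$$e^{-L(u)}\le Ce^{-cT\epsilon}\pi(N_{R'}(u)).$$

By Lemma 3(a) and (d), $u'\in N_{R'}(u)$ implies $u\in N_{2R'}(u')$ for large $n$. The latter set has $\nu$-measure at most $CR'^m$. Integrate the last display with respect to $\nu(du)$ and interchange the integrals. The $\pi$-measure in question is then at most $CR'^me^{-cT\epsilon}\lambda$ for large $n$. Let $T\to\infty$. ∎

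For $u\in\Omega$, let $\tilde H_u\supset H_u$ be the parallel half-space with twice the probability. Write $u\sim u'$ if $u,u'\in\Omega$ and $n\mu(\tilde H_u\cap\tilde H_{u'})\ge1/L_*$. Put $D=n\mu(H_u\triangle H_{u'})$.

**Lemma 7.** *We have $\iint_{u\sim u'}\pi(du)\pi(du')=o(\lambda)$. For fixed $A\ge0$,*

$$\iint_{D\ge A}\big(e^{n\mu(H_u\cap H_{u'})}-1\big)\,\pi(du)\,\pi(du')\le Ce^{-A/4}\lambda+o(1+\lambda^2).\tag{17}$$

*Proof.* By symmetry it is enough to consider pairs with $L':=L(u')\ge L:=L(u)$. Fix $u\in\Omega$ and use the normal coordinates of $H_u$.

Suppose that $u'\sim u$ and $L\le L'\le t$. Apply Lemma 4 to consecutive members of the chain $H_u,\tilde H_u,\tilde H_{u'},H_{u'}$, with $\eta=1/(2t^2)$. The covariance of $\mu(\cdot\mid H_{u'})$ then has its eigenvalues in $[t^{-C},t^C]$. By (14), the set of such $u'$ has $\nu$-measure at most $t^C$. Thus, for every fixed $a>0$,

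$$\int_{u'\sim u,\ L'\ge L}e^{-aL'}\,\nu(du')\le\sum_{j\ge0}(L+j+1)^Ce^{-a(L+j)}=o(1),\tag{18}$$

uniformly in $u$. The case $a=1$ gives the first assertion.

In (17), pairs with $u\not\sim u'$ contribute at most $2\lambda^2/L_*+o(1)$. For the others, the integrand with respect to $\nu\times\nu$ is at most

$$e^{-n\mu(H_u\cup H_{u'})}=e^{-(L+L'+D)/2}\le e^{-L}e^{-D/2}.$$

Let $c_1$ be a small constant. If $D\ge c_1L$, then $L'\le L+D\le CD$, and (18) shows that these pairs contribute $o(\lambda)$. If $D<c_1L$, Lemma 3(b) and (c) show that $H_{u'}$ has the form (15) with $|w|\le CD$, and that $\nu(du')\le C\,dw$. The integral of $e^{-D/2}$ over such $u'$ with $D\ge A$ is at most $Ce^{-A/4}\int e^{-c|w|}\,dw$. ∎

**Proposition 1.** *For an admissible sequence,*

$$P\{\text{no }H_u\text{ is empty}\}-e^{-\lambda}\to0.$$

*Proof.* First replace the sample by a Poisson process of intensity $n\mu$, and let $U=\{u:H_u\text{ is empty}\}$. By passing to subsequences, we may suppose that $\lambda$ converges in $[0,\infty]$. The variable $\nu(U)$ has mean $\lambda$, and its variance is the left side of (17) with $A=0$. If $\lambda\to\infty$, Chebyshev's inequality gives $P\{U=\emptyset\}\to0$. Suppose from now on that $\lambda$ has a finite limit.

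*Step 1: the Laplace transform.* To detect very small clumps, we shrink the half-spaces slightly. Fix $\beta\in[0,1]$. If $\mu(H_u)\le\frac12$, put

$$H_u^\beta=\{Lz>\beta(1+|x|)\}$$

in the normal coordinates of $H_u$. Otherwise put $H_u^\beta=H_u$. By (11), $n\mu(H_u\setminus H_u^\beta)\le C\beta$. Hence the measure $\pi_\beta(du)=e^{-n\mu(H_u^\beta)}\nu(du)$ satisfies $\pi\le\pi_\beta\le e^{C\beta}\pi$.

Let $S=\nu\{u:H_u^\beta\text{ is empty}\}$ and $G(t)=Ee^{-tS}$. Let $S_u$ be the value of $S$ after the points in $H_u^\beta$ have been deleted. Then

$$-G'(t)=E[Se^{-tS}]=\int Ee^{-tS_u}\,\pi_\beta(du).\tag{19}$$

Fix $R\ge1$. By Lemma 6 there are sets $\Omega_R\subset\Omega$, with $\pi(\mathbb S\setminus\Omega_R)\to0$, on which $\sup_{|w|\le R}|k_u(w)|\to0$ uniformly. For $u\in\Omega_R$ write $S_u=S_u^{\rm near}+S_u^{\rm far}$, where the first term counts the directions in $N_R(u)$.

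*Step 2: the far directions.* We have

$$E|S_u^{\rm far}-S|\le\pi_\beta(N_R(u))+\int_{u'\notin N_R(u)}\big(e^{n\mu(H_u\cap H_{u'})}-1\big)\,\pi_\beta(du').$$

The first term is $o(1)$ by (16). By Lemma 3(b), $u'\notin N_R(u)$ implies $D\ge cR$ for large $n$. Thus (17) gives

$$\int_{\Omega_R}E|S_u^{\rm far}-S|\,\pi_\beta(du)\le Ce^{-cR}\lambda+o(1).\tag{20}$$

*Step 3: the near directions.* Let $\mu(H_u)\le\frac14$ and $u'\in N_R(u)$. By Lemma 3(d), the normal coordinates $x'=(y',z')$ of $H_{u'}$ satisfy

$$L(u')z'=(1+o(1))(Lz+\langle w,y\rangle-k_u(w)),\qquad1+|x'|=(1+o(1))(1+|x|),$$

uniformly in $x$. Therefore, with an error term uniform in $x$, $u$ and $u'$,

$$H_{u'}^\beta=\{Lz+\langle w,y\rangle-k_u(w)>(1+o(1))\beta(1+|x|)\}.\tag{21}$$

Now let $u\in\Omega_R$, and replace $z$ by the coordinate $s=\beta(1+|y|)-Lz$. In the coordinates $(y,s)$ the process has intensity

$$g\big(y,(\beta(1+|y|)-s)/L\big).$$

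By (12), this differs from $\gamma(y)$ by $o(1)$ in $L^1$ on the region $|s|\le(R+1)(1+|y|)$. By (21), the sets $H_{u'}^\beta$ and $\{s<\langle w,y\rangle\}$ differ only where $|s-\langle w,y\rangle|\le o(1)(1+|y|)$. Their symmetric difference thus has $n\mu$-measure $o(1)$.

Put $B_u=\{0<s<R|y|\}\cap\tilde H_u$. The intersection with $\tilde H_u$ removes only points with $z\le-c$, and so with $|y|\ge cL/R$. These have $n\mu$-measure $o(1)$. Define

$$Y_u=Z(\gamma)\,\big|\{w:|w|\le R,\ \langle w,y\rangle\le s\text{ for every point }(y,s)\text{ of the process in }B_u\}\big|.$$

The preceding estimates and (16) give $E|S_u^{\rm near}-Y_u|=o(1)$. They also show that the law of $Y_u$ is within $o(1)$, in total variation, of that of $Z(\gamma)|\Xi\cap\{|w|\le R\}|$. Both statements are uniform in $u\in\Omega_R$.

*Step 4: independence.* Let $S_u'$ be the value of $S$ after the points in $B_u$ have been deleted. It is independent of $Y_u$. Since $B_u\subset\tilde H_u$ and $n\mu(B_u)\le CR$,

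$$E|S_u'-S|=\int\big(e^{n\mu(B_u\cap H_{u'}^\beta)}-1\big)\,\pi_\beta(du')\le e^{CR}\pi_\beta\{u':u'\sim u\}+o(1).$$

By Lemma 7, the integral of this over $\Omega_R$ with respect to $\pi_\beta$ tends to 0.

The function $r\mapsto e^{-tr}$ is $t$-Lipschitz on $[0,\infty)$. Hence

$$|Ee^{-tS_u}-G(t)Ee^{-tY_u}|\le t\big(E|S_u^{\rm near}-Y_u|+E|S_u^{\rm far}-S|+2E|S_u'-S|\big).$$

Let $\gamma_u$ and $\Xi_u$ be the section and cell belonging to $H_u$, and put

$$a(t)=\int_\Omega Ee^{-tZ(\gamma_u)|\Xi_u|}\,\pi_\beta(du).$$

Combining (13), (19), (20) and Step 3, we obtain

$$|G'(t)+a(t)G(t)|\le C\lambda\big(te^{-cR}+\rho(R)\big)+o(1),$$

uniformly for bounded $t$. The left side does not involve $R$, so it tends to 0. Since $a\ge0$ and $G(0)=1$, it follows that $G(t)=\exp(-\int_0^ta)+o(1)$. By (13), for fixed $t$,

$$\exp(-e^{C\beta}\lambda)-o(1)\le G(t)\le\exp\{-(1-\rho(t))\lambda\}+o(1).\tag{22}$$

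*Step 5: the two bounds.* With $\beta=0$ we have $P\{U=\emptyset\}\le G(t)$. Letting $n\to\infty$ and then $t\to\infty$ in (22) gives $P\{U=\emptyset\}\le e^{-\lambda}+o(1)$.

Now take $\beta>0$. By the Vapnik–Chervonenkis uniform law of large numbers, with probability tending to 1 no half-space of probability greater than $\frac14$ is empty. On this event, suppose that $u\in U$. By (ii), $k_u\ge-\beta/2$ on half of the ball $\{|w|\le\beta/2\}$ when $n$ is large. For these $w$, (21) gives $H_{u'}^\beta\subset\{z>0\}=H_u$, so $H_{u'}^\beta$ is empty. Thus $S\ge c\beta^m$, by (16). Consequently

$$G(t)\le P\{U=\emptyset\}+e^{-ct\beta^m}+o(1).$$

Use (22), and let $n\to\infty$, then $t\to\infty$, then $\beta\to0$. This gives $P\{U=\emptyset\}\ge e^{-\lambda}-o(1)$.

*Step 6: fixed sample size.* Apply the result with $n$ replaced by $n\pm n^{2/3}$. Admissibility is unaffected. On $\Omega$ the function $L$ changes by $o(1)$, so $\lambda$ becomes $(1+o(1))\lambda+o(1)$. The two Poisson processes can be coupled so that, with probability tending to 1, the sample contains the smaller and is contained in the larger. The event in question is monotone in the set of points, and the proposition follows. ∎

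**Proposition 2.** *If $L_*\to\infty$, each of the following choices is admissible:*

(a) *$h=q_v$, where $v=v_n\le\frac12$;*

(b) *$h=h_M$, where $M=M_n$ is compact and convex;*

(c) *$h=h_K-r$, where $r=r_n$ and $f$ is a fixed log-concave density satisfying (7).*

*Proof.* (a) Apply Lemma 3(a) with $\theta=w/L$ and $\tau=\pm\epsilon/L$. For $|w|\le R$ and large $n$, the two half-spaces have probabilities on either side of $v$. Hence $|k_u(w)|\le\epsilon$, which gives (i) and (ii).

(b) In the normal coordinates of $H_u$, put $\tau(\theta)=h_M(\theta,1)$. Then $k_u(w)=L\tau(w/L)$ is convex, so (ii) holds. Suppose that $\tau(\theta)\ge\epsilon$ for some $|\theta|\le R/L$. Put $t=c_1L/R$, with $c_1$ a small constant. By convexity $\tau(t\theta)\ge t\epsilon$. On the member of the family with normal $(t\theta,1)$ we therefore have $z_-\le c_1|y|$ and $|x|\ge t\epsilon/2$. By (11), its $n\mu$-measure is at most $CLe^{-c\epsilon L/R}$. For large $n$ this contradicts $L_*\to\infty$. Thus $\tau\le o(1)$ on $\{|\theta|\le R/L\}$, and $\tau(\theta)\ge-\tau(-\theta)$ gives (i).

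(c) Here the constants may depend on $K$ and $f$. In the normal coordinates of $H_u$ we have $k_u(w)=L\tau(w/L)$, where

$$\tau(\theta)=h_K(\theta,1)-h_{\mathcal E}(\theta,1),$$

and $\mathcal E$ is the image of the centred ball of radius $r$ under the linear part of the change of coordinates.

The distance to $\partial K$ is concave on $K$. So (7) gives $g(x/2)\ge cg(0)\ge c$ for $x\in K$, and (11) shows that $K\cap H_u\subset\{|x|\le C\}$. In the original coordinates this cap contains a ball of radius $cr$, as one sees by shrinking $K$ towards a support point in the direction $u$. Hence $\mathcal E\subset\{|x|\le C\}$. Also $h_{\mathcal E}(0,1)=h_K(0,1)\ge c$.

It follows that $h_{\mathcal E}(\theta,1)$ has bounded second derivatives for $|\theta|\le c$. So $k_u$ is within $O(R^2/L)$ of a convex function, which is (ii). Finally, $\tau$ differs by at most $C|\theta|$ from the convex function $h_K(\theta,1)-h_K(0,1)$. The argument of (b), with $t\epsilon-C$ in place of $t\epsilon$, gives (i). ∎

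*Proof of Theorem 1.* By Lemma 5(b) and (10), $\ell_n\to\infty$ and $\ell_n\le m\log n+C$, uniformly in $\mu$. Lemma 5(a) gives $b_n=\ell_n+O(\log\ell_n)$. With Lemma 5(c), this proves (5) and shows that $EF_n\to\infty$.

Take any sequence of measures in $\mathcal L_d$, fix $x$, and put $v=(b_n+x)/n$. Then $nv/\ell_n\to1$, so Lemma 5(a) gives

$$\lambda_n(q_v)=n^mW(v)e^{-nv}=\frac{W(v)}{W(\ell_n/n)}\,e^{-x}\to e^{-x}.$$

The event that no $H(u,q_v(u))$ is empty contains $\{V_n<v\}$ and is contained in $\{V_n\le v\}$. By Propositions 1 and 2, its probability tends to $\exp(-e^{-x})$. This limit is continuous, so the distribution functions converge uniformly in $x$. The sequence of measures was arbitrary, which gives (4). ∎

*Proof of Theorem 2.* No $H(u,h_M(u))$ is empty precisely when $M\subset\operatorname{int}K_n$. Almost surely no hyperplane through $d$ sample points supports $M$, so for $n>d$ the interior may be dropped. If no $L_0$ existed, there would be a sequence of counterexamples with $L_*\to\infty$, and hence with $n\to\infty$. This would contradict Propositions 1 and 2. ∎

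*Proof of Theorem 3.* Since $\Delta_n=\max_u(h_K(u)-h_{K_n}(u))$, the first assertion follows from Propositions 1 and 2.

For the second, a homothety of ratio $\frac14$ about a support point maps a cap of width $2a_n$ into the parallel cap of width $a_n/2$. By (7) and the concavity of the distance to $\partial K$, the probability of the first cap is at most a fixed multiple of that of the second. If the condition failed for $r_n=a_n/2$, then along a subsequence some cap of width $2a_n$ would have probability $O(1/n)$. That cap would be empty with probability bounded away from 0, contradicting $\Delta_n/a_n\to1$. ∎

## 5. Proof of Theorem 4

All limits in this section are uniform in $K$. We begin with a covering argument. Suppose that a convex set $K^0$ lies between the balls $\{|x|\le c\}$ and $\{|x|\le C\}$. It is covered by $C\epsilon^{-d}$ balls of radius $\epsilon$ centred in $K^0$, each of which meets $K^0$ in volume at least $c\epsilon^d$. If none of these intersections is empty of sample points, comparison of support functions gives $K_n\supset(1-C\epsilon)K^0$.

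Apply this to $K$ itself, positioned by John's theorem, with $\epsilon=n^{-1/(2d)}$. With probability tending to 1,

$$|K_n|/|K|\ge1-Cn^{-1/(2d)}.\tag{23}$$

(a) Hats will denote quantities computed from $\hat\mu$. Put $v=\ell_n/n$. We first show that

$$\hat W(v)/W(v)\to1\quad\text{in probability}.\tag{24}$$

Fix $u$, let $H=H(u,q_v(u))$, and use its normal coordinates. Then $g=g_01_K$ with $g_0\asymp1$. By (11), $K$ contains $\{|x|\le c\}$, and

$$|x|\le C(1+z_-)\quad\text{on }K.\tag{25}$$

A subset of $K$ of volume $a$ is empty with probability at most $e^{-ca\ell_n}$. Apply the covering argument to $K^0=K\cap\{z\ge-1\}$. It gives $\epsilon_n\to0$ such that $K_n\supset(1-\epsilon_n)K^0$ with probability tending to 1.

Let $\hat H=\{z>\hat z\}$ have $\hat\mu$-probability $v$, and let $\Gamma$ be the section of $K_n$ at level $\hat z$. The inclusion just proved, (23) and Lemma 3(a) give $\hat z\to0$ in probability. The set $\Gamma$ lies between the corresponding sections of $(1-\epsilon_n)K^0$ and $K$. So (12) gives $\|g_01_\Gamma-\gamma\|\to0$ in probability. By the continuity of $Z$ and (23), $\hat Z(\hat H)/Z(H)\to1$ in probability, uniformly in $u$.

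To integrate over $u$ we need uniform integrability. A simplex in $\Gamma$ has volume at most $|\Gamma|$. On the event $|K_n|\ge|K|/2$, (2) therefore gives

$$\hat Z(\hat H)/Z(H)\le C|\Gamma|^d.$$

Let $\zeta$ be the largest $z$-coordinate of a sample point. The cap $K_n\cap\hat H$ has volume at most $C$, and it contains a cone with base $\Gamma$ and height $\zeta-\hat z$. So either $|\Gamma|\le1$ or $\hat z\ge\zeta-C$. By (25), in both cases $|\Gamma|\le C(1+\zeta_-)^m$.

If $K$ reaches the level $-t$, then its part above that level has volume at least $ct$. Hence $P\{\zeta<-t\}\le e^{-ct\ell_n}$ for $t>0$. The ratio $\hat Z(\hat H)/Z(H)$ thus has a bounded second moment on the event considered, and

$$E\big[|\hat Z(\hat H)-Z(H)|;\ |K_n|\ge|K|/2\big]=o(Z(H))$$

uniformly in $u$. Integration over $\mathbb S$ in the original coordinates proves (24).

Lemma 5(a) applies to $\hat\mu$ as well as to $\mu$. With (24) it gives

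$$\hat\ell_n=\log\{n^m\hat W(\ell_n/n)\}+O(\log\ell_n)=\ell_n+O_P(\log\ell_n).$$

Thus $\hat\ell_n/\ell_n\to1$ in probability. A second use of Lemma 5(a) gives

$$\hat b_n=\log\{n^m\hat W(\ell_n/n)\}+o_P(1)=b_n+o_P(1).$$

(b) We have $K\in\mathcal C_n$ exactly when

$$nV_n|K|/|K_n|\le\hat b_n-\log\log(1/p).$$

Since $nV_n=O_P(\log n)$, the left side is $nV_n+o_P(1)$ by (23). Now apply (a).

(c) With probability tending to 1, $V_n\le2b_n/n$ and $\hat a_n\le2|K|b_n/n$. On this event, fix any $u$. Use the normal coordinates of the half-space with direction $u$ and probability $Ab_n/n$, where $A$ is a large constant depending only on $d$.

By (11), every half-space meeting a sufficiently small fixed ball about 0 has probability at least $cAb_n/n>V_n$. So $K_n$ contains that ball. By (25), $K\subset\{z\le C_1\}$, and in these coordinates $\hat a_n\le C$.

Suppose that $K'\in\mathcal C_n$ has a point at height $t\ge2C_1$. The convex hull of this point and the ball meets the empty half-space $\{z>C_1\}$ in volume at least $ct$. Hence $t\le C$. Both $h_K(0,1)$ and $h_{K'}(0,1)$ therefore lie in $[0,C]$.

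Finally, the parallel cap of $K$ of probability $b_n/n$ has volume $1/(Ag_0)$ and lies in $\{|x|\le C\}$. Its width is therefore at least $c$. Ratios of distances between parallel hyperplanes are affine invariant, and (c) follows. ∎
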